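\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bi}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rH}{\mathrm{H}}

\begin{document}
\title[A second-order cone characterization of the Crawford number]
{A polynomial-size second-order cone characterization of the Crawford number, and small-block lifts of algebraic curves}
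\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the numerical range of every $n\times n$ matrix has an exact lift with $O(n^{10})$ three-dimensional second-order cones. This gives a second-order cone program of polynomial size for the Crawford number. The same holds for every convex body in the plane whose boundary lies on an algebraic curve of degree $n$. More generally, the convex hull of a compact subset with $s$ boundary points of a real curve of degree $d$ in $\R^k$ has a semidefinite lift with $O(k^8d^{10}+sd^6)$ blocks of size $\lfloor k/2\rfloor+1$, which is the smallest possible block size in general. The lifts have real coefficients, and their size does not depend on the coefficients of the curve.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

For $C\in\C^{n\times n}$ and $c\in\C$, consider the \emph{numerical range} and the \emph{Crawford number}
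\[
\W(C)=\{\x^*C\x \text{ s.t. } \x\in\C^n,\ \|\x\|=1\},\qquad
\chi(c,C)=\min\{|z-c| \text{ s.t. } z\in\W(C)\}.
\]
The set $\W(C)$ is compact and convex, and $\chi(0,C)$ controls the sensitivity of definite generalized eigenvalue problems \cite{Ste79}.

Friedland and Vinzant \cite{FV24} expressed $\chi(c,C)$ as the value of a semidefinite program (SDP) with two blocks. An $n\times n$ block describes $\W(C)$, and a real $2\times 2$ block measures the distance. A real $2\times2$ block is the same as a three-dimensional second-order cone. For $n\ge3$ the large block cannot be expressed by such cones \cite{Faw19}. Its projection $\W(C)$ can, by a theorem of Scheiderer \cite{Sch21}, but that theorem does not bound the number of cones in terms of $n$.

We prove that polynomially many cones suffice. Let $\rH_{m,+}(\R)$ be the cone of real positive semidefinite $m\times m$ matrices. An \emph{$(m,N)$-lift} of a convex set $K$ is a representation
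\[
K=\Phi\bigl(\cL\cap \rH_{m,+}(\R)^N\bigr)
\]
with an affine subspace $\cL$ and an affine map $\Phi$.

\begin{theorem}\label{thm:crawford}
For every $C\in\C^{n\times n}$, the set $\W(C)$ has a $(2,N)$-lift $(\cL,\Phi)$ with $N=O(n^{10})$. Consequently, for all $c\in\C$,
\begin{equation}\label{eq:socp}
\begin{aligned}
\chi(c,C)\ =\ \min\ \tfrac12(u+w)\quad \mathrm{s.t.}\quad
&\tfrac12(u-w)+\bi v=\Phi(X_1,\dots,X_N)-c,\\
&(X_1,\dots,X_N)\in\cL,\\
&X_1,\dots,X_N,\begin{bmatrix}u&v\\v&w\end{bmatrix}\in\rH_{2,+}(\R).
\end{aligned}
\end{equation}
Every nonempty higher-rank numerical range of $C$ also has a $(2,O(n^{10}))$-lift.
\end{theorem}

This is a consequence of a theorem about curves. A \emph{curve of degree $d$} is a finite union $\Gamma\subset\C^k$ of irreducible algebraic curves whose degrees add up to $d$. It may be singular. We put $\Gamma(\R)=\Gamma\cap\R^k$. For $S\subset\R^k$, let $\cP(S)$ be the cone of nonnegative functions on $S$ that are restrictions of affine functions.

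\begin{theorem}\label{thm:curves}
Let $\Gamma\subset\C^k$ be a curve of degree $d$. Let $S\subseteq\Gamma(\R)$ be a nonempty compact set whose boundary relative to $\Gamma(\R)$ consists of $s<\infty$ points. Then $\conv(S)$ and $\cP(S)$ have $(m,N)$-lifts with
\[
m=\lfloor k/2\rfloor+1\qquad\text{and}\qquad N=O(k^8d^{10}+sd^6).
\]
\end{theorem}

\begin{corollary}\label{cor:plane}
Let $K\subset\R^2$ be a compact convex set with nonempty interior. If a nonzero polynomial of degree $d$ vanishes on the boundary of $K$, then $K$ has a $(2,O(d^{10}))$-lift.
\end{corollary}

We prove Theorem~\ref{thm:curves} in Section~\ref{sec:lifts}. Section~\ref{sec:complexity} derives Theorem~\ref{thm:crawford} and Corollary~\ref{cor:plane}, and shows that some numerical ranges need at least $n/5-1$ cones.

Scheiderer proved that closed convex hulls of curves have semidefinite lifts \cite{Sch18}, that blocks of size two suffice in the plane \cite{Sch21}, and that blocks of size $\lfloor k/2\rfloor+1$ suffice in $\R^k$ \cite{Sch24}. Averkov and Scheiderer \cite{AS25} gave explicit lifts with this block size for monomial curves. Smaller blocks do not suffice for an arc of the moment curve \cite{Ave19}. What is new in Theorem~\ref{thm:curves} is the polynomial bound on the number of blocks. The constructions of \cite{Sch21,Sch24} work on sufficiently short arcs, with no control of how many arcs are needed as the curve degenerates. Degeneration is a real difficulty: already in genus one, the order at which the moment relaxation becomes exact is not bounded in terms of the degree \cite{Sch11}. For size bounds with large blocks, see \cite{Hen11} in genus zero and \cite{KS22} in genus one.

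Our proof has three steps. First we cover $S$ by polynomially many arcs on which $\Gamma$ is close to a monomial curve. This step is modeled on the discs and annuli of Binyamini and Novikov \cite{BN19}. Next we use Hodge theory to divide by polynomials inside a fixed space of algebraic functions, with estimates that survive degeneration. Finally we expand the extreme nonnegative functions in Schur polynomials, an idea taken from \cite{AS25,Sch24}, and use the division to absorb the tail of the expansion exactly.

\subsection{Notation}
All constants in $O(\cdot)$ are absolute. For symmetric matrices, $\langle F,G\rangle=\tr(FG)$. The eigenvalues of a Hermitian matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$.

An \emph{$(m,N)$-system} on a set $J$ consists of at most $N$ pairs $(v_j,U_j)$, called \emph{blocks}. Here $v_j$ is a nonnegative function on $J$, and $U_j$ is a vector space of real functions on $J$ of dimension at most $m$. The \emph{cone} of the system is the set of finite sums of functions $v_ju^2$ with $u\in U_j$.

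For a Laurent series $h=\sum_{n\in\Z}h_n\tau^n$ and $0<\rho\le\rho'$, put
\[
\|h\|_{[\rho,\rho']}=\sum_n|h_n|\max(\rho^n,\rho'^{\,n}).
\]
This norm is submultiplicative and bounds $|h|$ on $\rho\le|\tau|\le\rho'$.

On a compact Riemann surface, $(h)_0$ and $(h)_\infty$ denote the divisors of zeros and poles of a function or differential $h$. For an effective divisor $D$, the space $L(D)$ of meromorphic functions with $(h)_\infty\le D$ has dimension at most $\deg D+1$.

Every finite-dimensional normed space has an \emph{Auerbach basis}. This is a basis of unit vectors in which each coordinate of each vector $h$ has absolute value at most $\|h\|$.

\section{Lifts with small blocks for convex hulls of curves}\label{sec:lifts}

\subsection{Reformulation by sums of squares}
The first lemma combines the factorization theorem of \cite{GPT13} with a rescaling in the spirit of \cite{BDP15}.

\begin{lemma}\label{lem:lift}
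Let $S\subset\R^k$ be nonempty and compact. Suppose that every finite $S_0\subseteq S$ carries an $(m,N)$-system whose cone contains the restrictions of all $f\in\cP(S)$. Then $\conv(S)$ and $\cP(S)$ have $(m,N)$-lifts.
\end{lemma}

\begin{proof}
Let $\cP_1$ be the set of affine functions on $\R^k$ with $0\le f\le1$ on $S$. Fix $S_0$. Let $\mathbf u_j$ be a column of $m$ functions spanning $U_j$, and put $A_j=v_j\mathbf u_j\mathbf u_j^\top$. By hypothesis there are matrices $B_j(f)\succeq0$ with
\begin{equation}\label{eq:fact}
f(x)=\sum_{j=1}^N\langle A_j(x),B_j(f)\rangle\qquad\text{for all } x\in S_0,\ f\in\cP_1.
\end{equation}

We may assume that $\tr A_j(x)\le m$ and $\tr B_j(f)\le1$. To see this, fix $j$ and compress these matrices to the sum of the ranges of the $A_j(x)$. Choose $\bar A$ of maximal determinant in $\conv\{A_j(x): x\in S_0\}$. After a congruence, and the dual congruence on the $B_j(f)$, we have $\bar A=I$. Differentiating $\det((1-\varepsilon)I+\varepsilon A_j(x))$ at $\varepsilon=0$ gives $\tr A_j(x)\le m$. Also $\tr B_j(f)=\langle\bar A,B_j(f)\rangle\le1$ by \eqref{eq:fact}. Now pad with zeros.

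The space of all positive semidefinite maps $A_j$ on $S$ and $B_j$ on $\cP_1$ with these trace bounds is compact in the product topology. For each $S_0$, condition \eqref{eq:fact} defines a nonempty closed subset. By the finite intersection property, some choice satisfies \eqref{eq:fact} for all $x\in S$.

Consider the set of $z\in\R^k$ for which there exist $X_j\succeq0$ with $f(z)=\sum_j\langle X_j,B_j(f)\rangle$ for all $f\in\cP_1$. It is convex, it contains $S$, and every $f\in\cP_1$ is nonnegative on it. So it equals $\conv(S)$. The equations determine $z$ from $(X_j)$, because $\cP_1$ spans the affine functions. This is an $(m,N)$-lift. In the same way, an affine function on $S$ lies in $\cP(S)$ if and only if it equals $\sum_j\langle A_j(\cdot),X_j\rangle$ for some $X_j\succeq0$.
\end{proof}

\subsection{Covering by prepared arcs}\label{subsec:cover}
Until Section~\ref{subsec:proof}, assume that $\Gamma$ is irreducible and has infinitely many real points. Let $X$ be the normalization of its projective closure. It is a compact Riemann surface with a complex conjugation. The genus $g$ of $X$ and the number of singular points of $\Gamma$ are at most $d^2$.

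Let $V$ be the space of real affine functions, regarded as functions on $X$. Then $V\subset L(H)$, where the divisor $H$ at infinity has degree $d$. Passing to the affine hull of $\Gamma(\R)$, we may assume that $\dim V=k+1$, so $1\le k\le d$. Fix a basis $z_0=1$, $z_1=t$, $z_2,\dots,z_k$ of $V$.

We use the Frobenius--P\'olya factorization \cite{Pol22}. Put $V_0=V$ and $w_0=1$. Inductively, let $V_{j+1}$ be the image of $V_j$ under $h\mapsto \frac{\mathrm d}{\mathrm dt}(h/w_j)$, and let $w_{j+1}$ be the image of $z_{j+1}$ in $V_{j+1}$. The map $V_j\to V_{j+1}$ has kernel $\R w_j$. If $W_j$ is the Wronskian of $z_0,\dots,z_j$ with respect to $t$, and $W_{-1}=W_{-2}=1$, then
\[
w_j=W_jW_{j-2}/W_{j-1}^2 .
\]
The poles of $W_j$ are bounded by $(j+1)H+\binom{j+1}2(\mathrm dt)_0$, and $\deg(\mathrm dt)_0\le2g+2d$. So all $W_j$ and $w_j$ have degree at most some positive integer $p=O(k^2d^2)$.

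Let $\Xi\subset\C$ consist of $0$ and the finite values of $t$ at the points of $H$, the zeros of $\mathrm dt$, the zeros of the $W_j$, and the singular points of $\Gamma$. Then $\Xi$ is invariant under conjugation, and $|\Xi|=O(k^3d^2)$. Over $\C\setminus\Xi$, the map $t$ is an unramified covering of degree at most $d$, all elements of the $V_j$ are holomorphic, and the $w_j$ have no zeros.

Call an annulus $\rho_1<|t-c|<\rho_2$ \emph{free} if it avoids $\Xi$, its center $c$ is real, and $0<\rho_1<\rho_2<\infty$. Its \emph{core} is the set $2\rho_1\le|t-c|\le\rho_2/2$.

\begin{lemma}\label{lem:annuli}
Every finite set $T\subset\R\setminus\Xi$ is covered by the cores of $O(|\Xi|)$ free annuli.
\end{lemma}

\begin{proof}
Let $\delta(t)$ be the distance from $t$ to $\Xi$. Call $t\in\R\setminus\Xi$ \emph{crowded} if there are two points of $\Xi$ within distance $11\delta(t)$ of $t$ that are at least $\delta(t)/10$ apart.

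Order $\Xi$ so that each $\xi_i$ is a point farthest from $\{\xi_1,\dots,\xi_{i-1}\}$. Let $r_i$ be this distance, with $r_1=\infty$. For any $\varepsilon>0$, every point of $\Xi$ is at distance less than $\varepsilon$ from some $\xi_i$ with $r_i\ge\varepsilon$. If $t$ is crowded, apply this to its two points with $\varepsilon=\delta(t)/20$. We obtain two distinct points, and the later one, $\xi_i$, satisfies $\delta(t)/20\le r_i\le23\delta(t)$ and $|t-\xi_i|\le12\delta(t)$. Hence
\[
|t-\xi_i|\le240r_i\qquad\text{and}\qquad\delta(t)\ge r_i/23.
\]
For each $i\ge2$, cover the real solutions of these inequalities by $O(1)$ intervals $[c+h,c+2h]$ of length $h=r_i/200$, each containing a solution. Since $6h<r_i/23$, the annulus $h/2<|t-c|<4h$ is free. Its core contains the interval.

The rest of $\R\setminus\Xi$ contains no crowded point. It splits into $O(|\Xi|)$ intervals, on each of which a single $\xi\in\Xi$ is a nearest point. In such an interval, let $I$ be the convex hull of the points of $T$, and write $\delta(I)=[\delta_1,\delta_2]$. No $\xi'\in\Xi$ satisfies $\delta_1/10\le|\xi'-\xi|\le10\delta_2$. Since $\bar\xi\in\Xi$ and $|\bar\xi-\xi|\le2\delta_1$, the real part $c$ of $\xi$ is within $\delta_1/20$ of $\xi$. So the annulus $\delta_1/5<|t-c|<9\delta_2$ is free, and its core contains $I$.
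\end{proof}

\begin{definition}
A compact arc $J$ of real points of $X$ is \emph{prepared of index $q$}, where $1\le q\le d$, if there are $r>0$ and a biholomorphic map $\tau$ from a neighborhood of $J$ in $X$ onto $\{r<|\tau|<1\}$ such that:
\begin{enumerate}[(i)]
\item $\tau^q$ or $\tau^{-q}$ is a real affine function of $t$;
\item $\tau(J)=[a,b]$ with $\sqrt r\le a<b\le1/(128k)$;
\item $V$ has a basis $f_j=\tau^{\alpha_j}(1+\varepsilon_j)$, where $\alpha_0<\dots<\alpha_k$ are integers and the $\varepsilon_j$ are real Laurent series with $\prod_j(1+\|\varepsilon_j\|_{[r,1]})\le3/2$.
\end{enumerate}
\end{definition}

There is no bound on $b/a$, so one prepared arc can span arbitrarily many scales. Compact subarcs of a prepared arc are prepared. Put
\[
\mu=160(k+1)^2p,\qquad \mu_1=2^{k+7}k\mu .
\]

\begin{lemma}\label{lem:prepare}
Let $\cA$ be a component of the preimage in $X$ of a free annulus $\rho_1<|t-c|<\rho_2$, and let $q$ be the degree of $t$ on $\cA$. The real points of $\cA$, if any, form two open arcs. Let $R$ be one of them.
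\begin{enumerate}[(a)]
\item If $\mu_1^q\rho_1<\mu_1^{-q}\rho_2$, then the part of $R$ where $\mu_1^q\rho_1\le|t-c|\le\mu_1^{-q}\rho_2$ is the union of two prepared arcs of index $q$.
\item A compact subarc of $R$ over the core is prepared of index $1$ if $|t-c|$ varies on it by a factor of at most $1+1/(1024k\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a coordinate $\zeta$ on $\cA$ with $\zeta^q=\pm(t-c)$ that is positive at a given real point. It identifies $\cA$ with $R_1<|\zeta|<R_2$, where $R_i=\rho_i^{1/q}$, and conjugation becomes $\zeta\mapsto\bar\zeta$. This gives the two arcs, and we may assume that $R$ is the arc $\zeta>0$.

We need a classical estimate \cite[Chapter 5]{Hay94}: if $w$ is holomorphic in the unit disc, has no zeros, and takes no value more than $p$ times, then $|w'(0)|\le4p|w(0)|$.

(a) Applying this estimate on discs of radius $|\zeta|/2$ gives $|\zeta w_j'(\zeta)/w_j(\zeta)|\le8p$ for $2R_1\le|\zeta|\le R_2/2$. By Cauchy's inequalities, $w_j$ is a real monomial in $\zeta$ times $\exp(\varphi_j)$, where
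\[
\|\varphi_j\|_{[\mu R_1,R_2/\mu]}\le16p\sum_{n\ge1}(2/\mu)^n\le\frac{64p}{\mu}=\frac{2}{5(k+1)^2}=:\delta .
\]
Say that a function has \emph{error} at most $\delta'$ on a closed annulus if it is a nonzero real multiple of $\zeta^e(1+\varepsilon)$ with $e\in\Z$ and $\log(1+\|\varepsilon\|)\le\delta'$. We call $e$ its \emph{exponent}. Errors add under multiplication, and each $w_j$ has error at most $\delta$.

Suppose that $h\in V_{i+1}$ has error at most $2/5$, and let $u\in V_i$ be a preimage of $h$. Then
\[
\zeta\frac{\mathrm d}{\mathrm d\zeta}\frac{u}{w_i}=\pm q\zeta^qh=c'\zeta^e(1+\varepsilon),\qquad \|\varepsilon\|<1,
\]
where $e$ is $q$ plus the exponent of $h$. The left side has no constant term, so $e\ne0$. After subtracting a real multiple of $w_i$ from $u$, we have
\begin{equation}\label{eq:integrate}
\frac u{w_i}=\frac{c'}e\,\zeta^e\Bigl(1+\sum_{n\ne-e}\frac e{e+n}\,\varepsilon_n\zeta^n\Bigr),
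\qquad\Bigl|\frac e{e+n}\Bigr|\le1+|n|\le2^{|n|}.
\end{equation}
So if we shrink the annulus by a factor of $2$ at both ends, the error of $u$ exceeds that of $h$ by at most $\delta$.

Start from $w_j\in V_j$ and take $j$ such steps. We get $u_j\in V$ with error at most $(k+1)\delta$ on $R_1'\le|\zeta|\le R_2'$, where $R_1'=2^k\mu R_1$ and $R_2'=R_2/(2^k\mu)$. Since $u_j$ maps to $w_j$ in $V_j$ and to zero afterwards, $u_0,\dots,u_k$ is a basis of $V$. The exponents of these functions are distinct. Indeed, for $i<j$ the images of $u_i$ and $u_j$ in $V_i$ have different exponents because $e\ne0$, and each remaining step adds the same integer to both.

Finally, $\exp((k+1)^2\delta)<3/2$. So $r=R_1'/R_2'$ and the two coordinates $\tau=\zeta/R_2'$ and $\tau=R_1'/\zeta$ give two prepared arcs, which meet at $\zeta=\sqrt{R_1R_2}$.

(b) Suppose that $t>c$ on the arc, the other case being symmetric. Let $t_0$ be the least value of $t$ on it. Put $\rho=(t_0-c)/4$ and $\zeta=t-t_0+\rho/(256k\mu)$. The disc $|\zeta|<\rho$ avoids $\Xi$, and $0<\zeta\le\rho/(128k\mu)$ on the arc. Repeat the argument of (a) on the sheet over this disc that contains the arc. Now all series are power series and each $w_j$ has exponent $0$. Thus $e\ge1$ and $n\ge0$ in \eqref{eq:integrate}, and no shrinking by $2$ is needed. Take $\tau=\mu\zeta/\rho$ and $r$ sufficiently small.
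\end{proof}

\subsection{Division in a fixed space of functions}\label{subsec:division}
We would like to divide a function by a polynomial whose roots are zeros of that function. On a curve, the quotients usually leave every finite-dimensional space as the roots move. The following example shows the problem and its remedy.

\begin{example}
Consider the curve $y^2=h(\tau)$, where the polynomial $h$ is not a square. Let $(\sigma,y_\sigma)$ be a point on it with $y_\sigma>0$, and put $P=\tau-\sigma$. The quotient $(y-y_\sigma)/P$ has a pole at $(\sigma,-y_\sigma)$, so these quotients span an infinite-dimensional space as $\sigma$ varies. Replace $1/P$ by $\kappa=(y+y_\sigma)/(2y_\sigma P)$. Then $(y-y_\sigma)\kappa$ is a polynomial in $\tau$ of degree less than $\deg h$, and $P\kappa$ is close to $1$ near $(\sigma,y_\sigma)$.
\end{example}

We now construct such a function $\kappa$ in general, with uniform estimates. Fix a prepared arc $J$ of index $q$ and identify it with $[a,b]$.

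Let $Y$ be the compact Riemann surface with function field $\C(X)(\tau)$. By (i), it covers $X$ with degree at most $q$ and is branched over at most $2d$ points. So its genus is at most $q(g+d)$, and $\tau$ has degree at most $d$ on $Y$. The annulus $r<|\tau|<1$ embeds in $Y$, and $\tau\mapsto\bar\tau$ extends to a conjugation of $Y$.

Let $\nu=c_0d$, where $c_0\ge2$ is a sufficiently large absolute integer constant. Let $y_0$ be the point $\tau=2/3$ of the annulus, let $H_Y$ be the pullback of $H$, and put
\[
D=H_Y+y_0+(\tau-a)_0+(\tau-b)_0+(\mathrm d\tau)_0+5\nu\bigl((\tau)_0+(\tau)_\infty\bigr),
\qquad N_0=3\deg D+1 .
\]
The divisor $D$ is invariant under conjugation. We have $N_0=O(qd^2+\nu d)=O(\nu^3)$, with constants independent of $c_0$. So we can fix $c_0$ such that
\begin{equation}\label{eq:N0}
8N_0^2\le2^\nu,\qquad\text{and then}\qquad N_0=O(qd^2).
\end{equation}

Write $\|h\|=\|h\|_{[2r,1/2]}$. Let $h^\flat$ be the part of a Laurent series $h$ with exponents in $[-4\nu,4\nu]$. Put $\Omega=\{a/2\le|\tau|\le2b\}$. On $\Omega$, condition (ii) gives $\max(2|\tau|,2r/|\tau|)\le8|\tau|\le|\tau|^{1/2}$. Hence
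\begin{equation}\label{eq:tail}
|h-h^\flat|\le\|h\|\,|\tau|^{2\nu}\qquad\text{on }\Omega .
\end{equation}

Fix an integer $l$ with $0\le l\le k/2$. Call a polynomial $P(\tau)$ \emph{admissible} if it is monic of degree $l$ and all its roots $\sigma_1,\dots,\sigma_l$ lie in $J$. Let $Z$ be the divisor on $Y$ formed by these $l$ points of $J$. It does not include the zeros of $P$ on the other sheets.

\begin{lemma}\label{lem:kappa}
For every admissible $P$ there is $\kappa\in L(D+Z)$, real on $J$, such that $\kappa-1/P$ is holomorphic on $\Omega$ and $|\kappa-1/P|\le|\tau|^\nu$ there.
\end{lemma}

\begin{proof}
On the annulus, consider the differential
\[
\eta=\Bigl(\frac{\tau^l}{P(\tau)}-\frac{\sigma_1+\dots+\sigma_l}{\tau-2/3}\Bigr)\mathrm d\tau .
\]
As a differential on $\C$, it is holomorphic for $|\tau|<a$ and its residues add up to zero. So it is exact on each of the collars $r<|\tau|<3r/2$ and $3/4<|\tau|<1$. We have $|\tau^l/P|\le1$ on the first collar and $|\tau^l/P|\le(1-2b)^{-l}\le2$ on the second. Hence $\eta$ has primitives of size $O(1)$ on both.

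Multiply these primitives by smooth radial cutoff functions, equal to $1$ near the middle region $3r/2\le|\tau|\le3/4$ and to $0$ near the ends of the annulus. Let $\theta$ be the differential of these products on the collars, $\eta$ on the middle region, and zero elsewhere on $Y$. Away from the poles of $\eta$, the form $\theta$ is smooth and closed. Its $(0,1)$-part is smooth on $Y$ and supported in the collars. The $L^2$ norm of a $1$-form is conformally invariant and the collars have fixed moduli, so $\|\theta^{0,1}\|_{L^2}=O(1)$.

By the Hodge theorem \cite[\S19]{For81}, there is an orthogonal decomposition $\theta^{0,1}=\bar\partial u+\bar\gamma$, where $u$ is a smooth function and $\gamma$ is a holomorphic differential on $Y$. The form
\[
\omega=\theta-\mathrm du-\bar\gamma=\theta^{1,0}-\partial u
\]
is closed and of type $(1,0)$. So it is a meromorphic differential on $Y$ with poles bounded by $Z+y_0$. Stokes' theorem gives $\|\partial u\|_{L^2}=\|\bar\partial u\|_{L^2}=O(1)$, independently of $Y$.

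On the middle region, $\omega-\eta=-\partial u$ is holomorphic. The mean value inequality on discs of radius $|\tau|/8$ now shows that
\[
\omega=\frac{\tau^l}P\,\mathrm d\tau+h\,\frac{\mathrm d\tau}\tau,
\]
where $h$ is holomorphic and $O(1)$ on $7r/4\le|\tau|\le5/8$. Cauchy's inequalities give $\|h\|=O(1)$. Put
\[
\kappa=\tau^{-l}\frac{\omega}{\mathrm d\tau}-\tau^{-l-1}h^\flat\ \in\ L(D+Z).
\]
Then $\kappa-1/P=\tau^{-l-1}(h-h^\flat)$. By \eqref{eq:tail}, its modulus on $\Omega$ is $O(|\tau|^{2\nu-l-1})$. This is at most $|\tau|^\nu$ if $c_0$ is large, since $|\tau|\le1/64$. Averaging $\kappa$ with its conjugate makes it real on $J$ and keeps the other properties.
\end{proof}

The next lemma certifies all small perturbations of $P^2$ with one system. As in \cite[Proposition 3.5]{Sch21}, it uses the fact that nearly constant functions from a fixed space lie in a polyhedral cone of nonnegative functions.

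\begin{lemma}\label{lem:perturb}
There is an $(l+1,O(q^2d^4))$-system on $J$ whose cone $\Sigma$ has the following property. Let $P$ be admissible and let $F\in L(D)$ be real on $J$. If $F/P^2$ is holomorphic on $\Omega$ and $|F/P^2|\le|\tau|^\nu$ there, then $P^2+F\in\Sigma$.
\end{lemma}

\begin{proof}
Let $\cH$ and $\cG$ be the real spaces of functions in $L(2D)$ and $L(3D)$, respectively, that are holomorphic on $\Omega$ and real on $J$. Both have dimension at most $N_0$. Let $(e_i)$ be an Auerbach basis of $\cG$ for the maximum norm on $J$. Then $1\pm e_i\ge0$ on $J$, and for $c>0$ and $h\in\cG$,
\begin{equation}\label{eq:nearconst}
\max_J|h|\le c/N_0\quad\Longrightarrow\quad c+h\text{ is a nonnegative combination of the }1\pm e_i .
\end{equation}

Let $\Pi\subset\cH$ be the space of polynomials in $\tau$ of degree less than $l$. Then $\|h\|_*=\max_J|h^{(l)}|/l!$ is a norm on $\cH/\Pi$. Choose $h_1,h_2,\ldots\in\cH$ such that the classes of $4N_0h_j$ form an Auerbach basis for this norm, and put $h_0=\tau^l$. For $i,j\ge0$ let
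\[
U_{ij}^\pm=\Pi+\R(h_i\pm h_j).
\]
These spaces have dimension at most $l+1$. Our system consists of all blocks $(1,U_{ij}^\pm)$, and all blocks $(1\pm e_i,U)$ with $U$ one of $U_{jj}^+$, $U_{0j}^+$, $U_{0j}^-$. It has $O(N_0^2)=O(q^2d^4)$ blocks and does not depend on $P$ or $F$.

Given $P$, subtract from $h_j$ its Hermite interpolant in $\Pi$ at the roots of $P$, and call the result $\Delta_j$. Then $\Delta_0=P$ and $\Delta_i\pm\Delta_j\in U_{ij}^\pm$. The quotient $\Delta_j/P$ is a divided difference of $h_j$ of order $l$. So $|\Delta_j/P|\le1/(4N_0)$ on $J$ for $j\ge1$.

We claim that $P^2-\Delta_j^2\in\Sigma$ for all $j\ge1$. Take $\kappa$ from Lemma~\ref{lem:kappa}, and put
\[
E=P\kappa-1\in\cH,\qquad g_j=\Delta_j\kappa\in\cG .
\]
These memberships hold because $P$ and $\Delta_j$ vanish on $Z$. On $J$ we have $|E|\le b^\nu\le1/(4N_0)$ by \eqref{eq:N0}, and therefore $|g_j|=|\Delta_j/P|\,|1+E|\le1/(2N_0)$. The relation $(1+E)\Delta_j^2=g_jP\Delta_j$ gives
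\begin{align*}
P^2-\Delta_j^2&=P^2+(1+2E)\Delta_j^2-2g_jP\Delta_j\\
&=\tfrac12P^2+\bigl(\tfrac12+2E\bigr)\Delta_j^2
+\bigl(\tfrac14-\tfrac12g_j\bigr)(P+\Delta_j)^2+\bigl(\tfrac14+\tfrac12g_j\bigr)(P-\Delta_j)^2 .
\end{align*}
The claim follows from \eqref{eq:nearconst}. Consequently, for all $i,j\ge0$,
\begin{equation}\label{eq:products}
P^2\pm\Delta_i\Delta_j=\tfrac12(\Delta_i\pm\Delta_j)^2+\tfrac12(P^2-\Delta_i^2)+\tfrac12(P^2-\Delta_j^2)\in\Sigma .
\end{equation}

It remains to write $F$ as a small combination of the products $\Delta_i\Delta_j$. We have
\begin{equation}\label{eq:F}
F=P\cdot(F\kappa)-F\cdot E .
\end{equation}
Let $h$ be one of $F$, $F\kappa$, $E$. Then $h\in\cH$ and $h$ vanishes on $Z$. Since $|P|\le1$ on $\Omega$, we also have $|h|\le2|\tau|^\nu$ there. Cauchy's inequality on the discs of radius $\tau/2$ about the points $\tau\in J$ gives
\[
\|h\|_*\le2\cdot4^l(2b)^{\nu-l}\le2^{-\nu}.
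\]
Thus $h\equiv\sum_{j\ge1}c_j\Delta_j$ modulo $\Pi$, with $\sum|c_j|\le4N_0^22^{-\nu}\le1/2$. Both sides vanish on $Z$, so they are equal. By \eqref{eq:F}, $F=\sum_{i,j\ge0}c_{ij}\Delta_i\Delta_j$ with $\sum|c_{ij}|\le3/4$. Hence $P^2+F$ is a convex combination of $P^2$ and the functions in \eqref{eq:products}.
\end{proof}

\subsection{Nonnegative functions on a prepared arc}

\begin{lemma}\label{lem:arc}
A prepared arc $J$ of index $q$ carries a $(\lfloor k/2\rfloor+1,O(q^2d^4))$-system whose cone contains every $f\in V$ that is nonnegative on $J$.
\end{lemma}

\begin{proof}
We keep the notation of Section~\ref{subsec:division}. By the argument principle on $2r\le|\tau|\le1/2$, a function $f_j$ with $\alpha_j\neq0$ takes some value $|\alpha_j|$ times. It has degree at most $d$ on $X$, so $|\alpha_j|\le d$.

\emph{Step 1: an estimate for Schur polynomials.}
For $\beta\in\Z^{k+1}$ and $x=(x_0,\dots,x_k)$, put
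\[
\psi_\beta(x)=\det(x_i^{\beta_j})\Big/\prod_{i<j}(x_j-x_i).
\]
This is alternating in $\beta$. If $\beta$ is strictly increasing, then $\psi_\beta$ is a Schur polynomial times a power of $x_0\cdots x_k$, so its coefficients are nonnegative. Multiplying $\psi_\beta$ by $\sum x_i$, or by $\sum x_i^{-1}$, gives the sum of all $\psi_{\beta'}$ in which one entry of $\beta$ is raised, or lowered, by $1$. This is Pieri's rule.

For $\bn\in\Z^{k+1}$ write $\bn^\pm=\sum_j\max(\pm n_j,0)$. We claim that, coefficient by coefficient,
\begin{equation}\label{eq:pieri}
|\psi_{\alpha+\bn}|\le\psi_\alpha\cdot\Bigl(\sum x_i\Bigr)^{\bn^+}\Bigl(\sum x_i^{-1}\Bigr)^{\bn^-}.
\end{equation}
We may assume that $\alpha+\bn$ has distinct entries. Let $\beta$ be its increasing rearrangement. Sorting does not increase the $\ell_1$ distance to $\alpha$, so $(\beta-\alpha)^\pm=\bn^\pm-e$ for one integer $e\ge0$. We can pass from $\alpha$ to the entrywise maximum of $\alpha$ and $\beta$ by $\bn^+-e$ raisings, and then to $\beta$ by $\bn^--e$ lowerings, always through strictly increasing sequences. Since $(\sum x_i)(\sum x_i^{-1})-1$ has nonnegative coefficients, \eqref{eq:pieri} follows.

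\emph{Step 2: expansion of the determinant.}
Define $\gamma_\bn$ by $\prod_j(1+\varepsilon_j(x_j))=1+\sum_\bn\gamma_\bn x^\bn$. By (iii), $\sum|\gamma_\bn|r^{-\bn^-}\le1/2$. Multilinearity gives
\[
G(x):=\frac{\det(f_j(x_i))}{\prod_{i<j}(x_j-x_i)}=\psi_\alpha(x)+\sum_\bn\gamma_\bn\psi_{\alpha+\bn}(x).
\]
Substitute $x=(\tau,\sigma)$ with $\sigma\in J^k$. Then $\psi_\alpha=\sum_{|i|\le d}c_i\tau^i$, where the $c_i$ are nonnegative and not all zero. By \eqref{eq:pieri}, the Laurent coefficients of $G-\psi_\alpha$ are bounded in absolute value by those of $\psi_\alpha M$, where
\[
M(\tau)=\sum_\bn|\gamma_\bn|\,(\tau+kb)^{\bn^+}(\tau^{-1}+k/a)^{\bn^-}.
\]
By (ii), $\|\tau+kb\|\le1$ and $\|\tau^{-1}+k/a\|\le1/r$, so $\|M\|\le1/2$. Choose $\vartheta_n\in[-1,1]$ such that the $n$th coefficient of $G-\psi_\alpha$ is $\vartheta_n$ times that of $\psi_\alpha M$. With $\eta_i=\sum_n\vartheta_{i+n}M_n\tau^n$ we obtain
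\begin{equation}\label{eq:G}
G(\tau,\sigma)=\sum_{|i|\le d}c_i\tau^i(1+\eta_i),\qquad\|\eta_i\|\le\tfrac12 .
\end{equation}

\emph{Step 3: extreme rays.}
By \eqref{eq:G}, $G>0$ on $J^{k+1}$. Since $G$ is the determinant of the divided differences $f_j[x_0,\dots,x_i]$, a nonzero element of $V$ has at most $k$ zeros in $J$, counted with multiplicity.

The elements of $V$ that are nonnegative on $J$ form a closed pointed cone, so it suffices to treat an $f$ that spans an extreme ray. Such an $f$ has at least $k$ zeros. Otherwise some $h\in V$ independent of $f$ would vanish at the zeros of $f$ to at least the same orders, and $f\pm\varepsilon h$ would be nonnegative for small $\varepsilon$.

Let $\sigma\in J^k$ list the zeros of $f$. The function $G(\tau,\sigma)\prod_i(\tau-\sigma_i)$ lies in $V$, by the definition of $G$ and continuity in $\sigma$. By the bound on zeros, it is proportional to $f$. Interior zeros of $f$ have even multiplicity. After rescaling $f$ and $G$ by positive constants, we therefore have
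\[
f=\ell P^2G,\qquad\sum c_i=1,\qquad\ell\in\{1,\ \tau-a,\ b-\tau,\ (\tau-a)(b-\tau)\},
\]
where $P$ is admissible of degree $l=(k-\deg\ell)/2$. We treat each choice of $\ell$ with its own blocks.

\emph{Step 4: the certificate.}
By \eqref{eq:G},
\begin{equation}\label{eq:split}
f=\ell P^2\sum_ic_i\Bigl(\tau^i\bigl(\tfrac12+\eta_i^\flat\bigr)+\tfrac12(\tau^i-\tau^d)\Bigr)+\tfrac12\ell\tau^d(P^2+F),
\end{equation}
where $F=2\tau^{-d}P^2\sum_ic_i\tau^i(\eta_i-\eta_i^\flat)$.

Put $\phi_n=\tau^n/\|\tau^n\|$, so that $0\le\phi_n\le1$ on $J$. Since $\|\eta_i\|\le1/2$, the function $\frac12+\eta_i^\flat$ is a nonnegative combination of the $1\pm\phi_n$ with $|n|\le4\nu$. So the first term of \eqref{eq:split} lies in the cone of $O(d^2)$ fixed blocks. Their weights are $\ell\tau^i(1\pm\phi_n)$ and $\ell(\tau^i-\tau^d)$, and their space consists of the polynomials of degree at most $l$.

The function $F$ differs from $2\tau^{-d}f/\ell$ by a Laurent polynomial with exponents in $[-5\nu,5\nu]$. Hence $F\in L(D)$. By \eqref{eq:tail}, $|F/P^2|\le|\tau|^{2\nu-2d}\le|\tau|^\nu$ on $\Omega$. So the second term of \eqref{eq:split} lies in the cone of the system from Lemma~\ref{lem:perturb}, with all weights multiplied by $\ell\tau^d$.
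\end{proof}

\subsection{Proof of Theorem \ref{thm:curves}}\label{subsec:proof}

\begin{proof}
Fix a finite set $S_0\subseteq S$. We construct a system on $S_0$ as in Lemma~\ref{lem:lift}, with a number of blocks bounded independently of $S_0$. If $S_0$ is partitioned into subsets, then systems on the subsets combine by extending their weights by zero. A single point needs one block.

We may treat the irreducible components $\Gamma_i$ of $\Gamma$ separately. Indeed, $S\cap\Gamma_i$ has at most $s$ boundary points in $\Gamma_i(\R)$, and the claimed bound is superadditive in $d$. A component of degree $d_i$ with finitely many real points has at most $d_i^2$ of them, since each is singular or lies on a distinct conjugate curve. So we may assume the setting of Section~\ref{subsec:cover}.

At most $d|\Xi|$ points of $S_0$ lie over $\Xi$, and we use one block for each. Apply Lemma~\ref{lem:annuli} to the values of $t$ at the other points. Consider one of the resulting annuli and one real arc $R$ above it, with covering degree $q$. By Lemma~\ref{lem:prepare}, the part of $R$ over the core is covered by at most two prepared arcs of index $q$ and $O(qk\mu\log\mu_1)$ prepared arcs of index $1$. The sum of $q$ over all $R$ is at most $2d$. Also $\mu=O(k^4d^2)$ and $\log\mu_1=O(d)$. So the block counts of Lemma~\ref{lem:arc} for all these arcs add up to
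\[
O(|\Xi|)\cdot O\bigl(d^2\cdot d^4+dk\mu\log\mu_1\cdot d^4\bigr)=O(k^3d^2)\cdot O(k^5d^8)=O(k^8d^{10}).
\]

Shrink or discard arcs so that they become disjoint and still cover the same points of $S_0$. Then replace each arc by the components of its intersection with $S$. These components are prepared arcs or points. This adds at most $s$ pieces, each of which needs $O(d^6)$ blocks. Every $f\in\cP(S)$ is nonnegative on every piece. Lemmas~\ref{lem:arc} and~\ref{lem:lift} now give the theorem.
\end{proof}

\section{Complexity results for the Crawford number}\label{sec:complexity}

\subsection{Proofs of Theorem \ref{thm:crawford} and Corollary \ref{cor:plane}}
Suppose that $S\subseteq\Gamma(\R)$ is homeomorphic to a circle. Near any of its points that is nonsingular on $\Gamma$, it coincides with $\Gamma(\R)$. So its boundary points are singular, and $s\le d^2$. For $k\le3$, Theorem~\ref{thm:curves} then gives $(2,O(d^{10}))$-lifts. Taking $S=\partial K$ proves Corollary~\ref{cor:plane}.

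\begin{proof}[Proof of Theorem \ref{thm:crawford}]
Write $C=A+\bi B$ with $A,B$ Hermitian. The \emph{rank-$j$ numerical range} $\Lambda_j(C)$ is the set of $z\in\C$ such that $QCQ=zQ$ for some orthogonal projection $Q$ of rank $j$. In particular, $\Lambda_1(C)=\W(C)$. Li and Sze \cite{LS08} proved that
\[
\Lambda_j(C)=\{a+\bi b\ \text{ s.t. }\ ax+by\le\lambda_j(xA+yB)\text{ for all real } x,y\text{ with }x^2+y^2=1\}.
\]
As in \cite{NV24}, consider
\[
S=\{(\lambda_j(xA+yB),-x,-y)\text{ s.t. }x^2+y^2=1\}\subset\R^3 .
\]
This set is homeomorphic to a circle. It lies on the curve defined by $x^2+y^2=1$ and
\[
f_C(t,x,y):=\det(tI+xA+yB)=0,
\]
which has degree at most $2n$. So $\cP(S)$ has a $(2,O(n^{10}))$-lift.

The affine map that sends $a+\bi b$ to the function $t+ax+by$ on $S$ is injective. It identifies $\Lambda_j(C)$ with an affine slice of $\cP(S)$, which inherits the lift.

Finally, as in \cite[Lemma 1]{FV24}, the last block in \eqref{eq:socp} is positive semidefinite exactly when $\frac12(u+w)\ge|\frac12(u-w)+\bi v|$. So the minimum is $\chi(c,C)$.
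\end{proof}

\subsection{A lower bound}
The number of cones must grow at least linearly in $n$.

\begin{theorem}\label{thm:lower}
For every $n$ there is $C\in\C^{n\times n}$ such that every $(2,N)$-lift of $\W(C)$ has $N\ge n/5-1$.
\end{theorem}

\begin{proof}
The real ternary forms of degree $n$ that are monic in $t$ form an affine space of dimension $n(n+3)/2$. Those with only real roots in $t$ for all real $x,y$ have nonempty interior \cite{Nui68}, and each of them equals $f_C$ for some $C$ \cite{HV07}. Hence the semialgebraic set $\mathcal U$ of irreducible forms $f_C$ has dimension $n(n+3)/2$.

The support function of $\W(C)$ at $(x,y)$ is the largest root of $f_C(\cdot,-x,-y)$. So $f_C$ determines $\W(C)$. Distinct elements of $\mathcal U$ give distinct sets, since they have only finitely many common projective zeros.

A $(2,N)$-lift of a plane set is specified by $3N$ affine equations and two affine functions in $3N$ variables. This amounts to $(3N+1)(3N+2)$ real parameters. If all numerical ranges have such lifts, then a semialgebraic map sends a subset of the parameter space onto $\mathcal U$. Therefore $(3N+1)(3N+2)\ge n(n+3)/2$, which implies $N\ge n/5-1$.
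\end{proof}

The true order of growth, between $n$ and $n^{10}$, remains open. Our results concern the existence of exact lifts. The data of \eqref{eq:socp} depend on $C$ nonlinearly, unlike those of the SDP in \cite{FV24}, and we have not bounded the bit complexity of constructing them.

\end{document}
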